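# Necessary and sufficient conditions for posterior consistency in nonparametric regression with non-Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how strongly a prior must penalize rough regression functions to guarantee posterior consistency when the error distribution is partly or wholly unknown. There are only two cases. If the prior on the error law supports no proper convolution factor of the true error law, no penalty is needed. Otherwise an exponential tail bound on the total variation of the regression function is sufficient, and no weaker tail bound is. For the scale model of Choi (2009) we also find the exact conditions for $L^1$ consistency. The errors must have an exponential moment, and the tail bound must be $e^{-ct}$ for fixed covariates and $e^{-ct\log t}$ for random covariates. Neither symmetric errors nor uniformly bounded regression functions are required.

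**Keywords** Posterior consistency · Convolution factor · Decomposability semigroup · Uniformly consistent tests · Median regression

## 1 Introduction

This paper gives sharp conditions for almost sure posterior consistency in nonparametric regression with general errors. Its starting point is the theorem of Choi (2009) on $L^1$ consistency for a regression function $\eta$ on $[0,1]$ and an error scale $\sigma$. That theorem concerns symmetric errors with a Lipschitz log-density and an exponential moment. Besides charging neighborhoods of the truth, the prior has to satisfy the sieve condition

$$\Pi_\eta\{\|\eta\|_\infty\vee\|\eta'\|_\infty\ge n^{3/4}\}\le e^{-\beta n}.\tag{1}$$

For random covariates the regression functions must also be uniformly bounded.

Conditions like (1) are standard. They appear for normal errors in Choi and Schervish (2007), as entropy bounds in Ghosal and van der Vaart (2007), and for unknown symmetric errors in Pati and Dunson (2014). Linear regression with unknown symmetric errors was treated by Amewou-Atisso et al. (2003). These works give sufficient conditions. Chatterjee and Bhattacharya (2018) state an extension of Choi's theorem under a much weaker tail bound; Sect. 5.2 shows that this bound is too weak.

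It is also known that a sieve is sometimes unnecessary and sometimes cannot be omitted. Diaconis and Freedman (1998) prove consistency for hierarchical normal priors with arbitrary weights and known variance. Bariletto et al. (2025) and Bariletto and Walker (2026) upgrade the weak consistency of Schwartz (1965) to strong consistency in parametric models and Gaussian mixtures by excluding oscillating weak limits. In the other direction, Barron et al. (1999) construct an inconsistent prior from oscillating densities, and Diaconis and Freedman (1993) show that rough binary regression functions can imitate the constant $1/2$; see also Coram and Lalley (2006). We borrow the weak limit viewpoint from the former group, and the contest between a rough component and a thin well-behaved component from the latter.

We show that for additive errors the two phenomena meet at an exact boundary. Theorem 2 characterizes the error priors and the tail bounds that guarantee consistency in measure. It covers unknown symmetric errors and asymmetric median regression, two problems raised by Choi (2009, Sect. 6), with no sieve for the error density. Theorem 3 is the sharp form of Choi's Theorems 1 and 3. To our knowledge, these characterizations and the role of convolution factors in them are new.

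Section 2 describes the model. Section 3 states the main results and Sect. 4 proves them. Section 5 contains extensions and examples, and Sect. 6 concludes.

## 2 Problem description

### 2.1 Posterior consistency

We observe

$$Y_i=\eta(X_i)+e_i,\qquad i=1,\dots,n,$$

where $e_1,e_2,\dots$ are i.i.d. with density $f$ and law $\nu_f$. In a *fixed design* the covariates are nonrandom points of $[0,1]$, which may change with $n$. Then $Q_n$ denotes their empirical measure and $\mu$ denotes Lebesgue measure. In a *random design* they are i.i.d. from a law $Q$ on $[0,1]$, independently of the errors, and we put $Q_n=\mu=Q$.

The true parameter is $(\eta_0,f_0)$, with $\eta_0\in C^1[0,1]$. We write $\nu_0=\nu_{f_0}$ and $P_0$ for the true law of the data. The prior $\Pi=\Pi_\eta\times\Pi_f$ does not depend on $n$. Here $\Pi_\eta$ is a Borel probability on $C[0,1]$, and $\Pi_f$ is a prior on a jointly measurable family of densities. The posterior is

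$$\Pi_n(A)=\frac{\int_A R_n\,d\Pi}{\int R_n\,d\Pi},\qquad R_n(\eta,f)=\prod_{i=1}^n\frac{f(Y_i-\eta(X_i))}{f_0(Y_i-\eta_0(X_i))}.$$

We say that $\Pi_n(A_n)\to0$ *exponentially* if $\limsup_n n^{-1}\log\Pi_n(A_n)<0$ a.s. $[P_0]$.

Laws on $\mathbb R$ carry the weak topology, metrized by the Lévy distance $\rho$. Let $G_{n,\eta}$ be the law of $(\eta-\eta_0)(X)$ for $X\sim Q_n$, and let

$$d_n(\eta,\eta_0)=\int 1\wedge|\eta-\eta_0|\,dQ_n.$$

### 2.2 Error distributions and their factors

A law $\nu$ is a *factor* of $\nu_0$ if $G*\nu=\nu_0$ for some law $G$. The factor is *proper* if $\nu\ne\nu_0$. Let $\mathcal S$ be the weak support of $\nu_f$ under $\Pi_f$. This closed set may contain laws without densities. Define

$$\mathcal D=\{(G,\nu):\nu\in\mathcal S,\ G*\nu=\nu_0\}.$$

In the *scale model*, $f=\sigma^{-1}\phi(\cdot/\sigma)$ for a known density $\phi$, and $\sigma$ has prior $\Pi_\sigma$ and true value $\sigma_0$. Let $\xi$ have density $\phi$, and let $S$ be the support of $\Pi_\sigma$ in $[0,\infty)$. The map sending $s$ to the law of $s\xi$ is a homeomorphism of $[0,\infty)$ onto a closed set, and it sends $S$ to $\mathcal S$. The relevant factors are therefore described by

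$$D(\phi)=\{c\ge0:\text{the law of }c\xi\text{ is a factor of the law of }\xi\}.$$

This is the nonnegative part of the decomposability semigroup of Urbanik (1972); see also Bunge (1997). It is a closed subset of $[0,1]$ containing $0$ and $1$.

## 3 Main results

We make two assumptions on the error prior. The first is prior positivity, and the second fixes the location of the errors. Put

$$f^{(r)}(y)=\inf_{|t|\le r}f(y-t),\qquad K_r(f)=\int f_0\log\frac{f_0}{f^{(r)}}.$$

**Assumption E.1** For every $\gamma>0$ there is $r>0$ with $\Pi_f\{K_r(f)<\gamma\}>0$.

**Assumption E.2** No translate of $\nu_0$ other than $\nu_0$ lies in $\mathcal S$. If $\nu_k\in\mathcal S$ and the sequence $\nu_k*\delta_{a_k}$ is tight, then $(a_k)$ is bounded.

By Pinsker's inequality, E.1 implies $\nu_0\in\mathcal S$. In the scale model, E.1 follows by dominated convergence if $\sigma_0\in S$ and $\phi$ is positive and continuous, with

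$$\int\phi(z)\sup_{|a-1|+|t|\le r}|\log\phi(az+t)|\,dz<\infty\quad\text{for some }r>0.$$

This includes all of Choi's densities, as well as normal, Student and Cauchy densities and finite normal mixtures. For a nonparametric error prior, E.1 holds if $f_0$ is in the Kullback–Leibler support and $\log f$ is almost surely Lipschitz, with a constant that may depend on $f$. Location mixtures of Laplace densities have the latter property.

Assumption E.2 always holds in the scale model. Indeed, with $\xi'$ an independent copy of $\xi$, the law of $s(\xi-\xi')$ determines $s$, and a family of such laws is tight only if $s$ is bounded. It also holds if the errors are symmetric under the prior, or if they have $\tau$-quantile zero under the prior and that quantile of $f_0$ is unique. In these two cases the constraint is weakly closed, and quantiles of a tight sequence are bounded.

Let $V(\eta)$ be the total variation of $\eta$, so that $V(\eta)\le\|\eta'\|_\infty$. For a nonincreasing function $T:[0,\infty)\to(0,1]$, let $\mathcal P(T)$ be the class of priors $\Pi_\eta$ such that

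$$\Pi_\eta\{\|\eta-\eta_0\|_\infty<r\}>0\ \text{ for all }r>0,\qquad \Pi_\eta\{V(\eta)>t\}\le T(t)\ \text{ for all large }t.$$

The choice $T\equiv1$ imposes no tail condition. Some statements use Choi's design condition.

**Assumption D.1** The fixed design points divide $[0,1]$ into $n+1$ intervals of length at most $C_D/n$.

The first theorem describes what prior positivity alone implies.

**Theorem 1** *Assume E.1 and E.2, and let $\Pi_\eta\in\mathcal P(1)$. For every fixed or random design and every open set $U\supset\mathcal D$,*

$$\Pi_n\{(G_{n,\eta},\nu_f)\notin U\}\to0\quad\text{exponentially}.$$

Thus the posterior can fail only by attributing a factor of the noise to the regression function. The next theorem says exactly when this is possible.

**Theorem 2** *Assume E.1 and E.2, and consider the conditions*

(i) *$\mathcal S$ contains no proper factor of $\nu_0$;*

(ii) *$\liminf_{t\to\infty}\{-\log T(t)\}/t>0$.*

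1. *If (i) or (ii) holds, then for every fixed or random design, every $\Pi_\eta\in\mathcal P(T)$ and every $\epsilon>0$,*
$$\Pi_n\{d_n(\eta,\eta_0)+\rho(\nu_f,\nu_0)\ge\epsilon\}\to0\quad\text{exponentially}.$$

2. *Suppose that both fail. Let the design be random with $Q$ atomless, or fixed with distinct points satisfying D.1. Assume $\int f_0\log^+f_0<\infty$ and $\int|y|f_0(y)\,dy<\infty$; if $T\equiv1$, then $\log(1+|y|)$ may replace $|y|$. For every $(G,\nu)\in\mathcal D$ with $\nu\ne\nu_0$ there are $\Pi_\eta\in\mathcal P(T)$ and nonrandom $n_k\uparrow\infty$ such that, for all $\epsilon>0$,*
$$\Pi_{n_k}\{\rho(G_{n_k,\eta},G)<\epsilon\}\to1\quad\text{a.s. }[P_0].$$
*Since $G\ne\delta_0$, the posterior is inconsistent for $d_n$, even in probability.*

**Corollary 1** *In the scale model, (i) is equivalent to $S\cap\sigma_0D(\phi)=\{\sigma_0\}$. Under the hypotheses of Theorem 1, the posterior of $\sigma$ concentrates on every neighborhood of $\sigma_0D(\phi)\subset[0,\sigma_0]$. Under those of Theorem 2(2), every $s\ne\sigma_0$ in $S\cap\sigma_0D(\phi)$ is the limit of the posterior of $\sigma$ along a subsequence, for some $\Pi_\eta\in\mathcal P(T)$.*

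In the scale model, Theorem 2(1) also gives Hellinger consistency, because translation and dilation act continuously on $\sqrt\phi\in L^2$. The $L^1$ distance requires more.

**Theorem 3** *Consider the scale model under E.1. Let the design either be fixed and satisfy D.1, with $\ell(t)=t$, or be random, with $\ell(t)=t\log t$. Consider the conditions*

(iii) *$\int e^{a|z|}\phi(z)\,dz<\infty$ for some $a>0$;*

(iv) *$\liminf_{t\to\infty}\{-\log T(t)\}/\ell(t)>0$.*

1. *If both hold, then for every $\Pi_\eta\in\mathcal P(T)$ and every $\epsilon>0$,*
$$\Pi_n\Big\{\int|\eta-\eta_0|\,d\mu+\Big|\frac\sigma{\sigma_0}-1\Big|\ge\epsilon\Big\}\to0\quad\text{exponentially}.$$

2. *Suppose that $\log\phi$ is Lipschitz, that $\int|z|\phi(z)\,dz<\infty$, and that $Q$ is atomless in the random case. If (iii) or (iv) fails, there are $\Pi_\eta\in\mathcal P(T)$ and nonrandom $n_k\uparrow\infty$ such that*
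$$\Pi_{n_k}\Big\{\int|\eta-\eta_0|\,d\mu>\sigma_0/2\Big\}\to1\quad\text{a.s. }[P_0].$$

Condition (1) gives $T(t)=\exp(-\beta\lfloor t^{4/3}\rfloor)$, which satisfies (iv) for both designs. Hence Theorem 3(1) contains Choi's Theorems 1 and 3. It removes symmetry and all bounds on $\|\eta\|_\infty$, and weakens the Lipschitz condition to E.1.

The inconsistent priors in Theorems 2 and 3 are carried by $C^1[0,1]$ and have full support in $C[0,1]$. The necessity statements concern the class $\mathcal P(T)$; a particular prior with heavier tails may still be consistent.

## 4 The proofs of main results

Write $g=\eta-\eta_0$, $\theta=(\eta,f)$ and $Z_i=Y_i-\eta_0(X_i)$. Under $P_0$ we have $Z_i=e_i$, and $E_0R_n(\theta)\le1$.

Call a sequence of sets $A_n$ *negligible* if, for some constant $c>0$, almost surely $\int_{A_n}R_n\,d\Pi\le e^{-cn}$ for all large $n$. Finite unions of negligible sequences are negligible. By Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma, each of the following conditions is sufficient:

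- $\Pi(A_n)$ is exponentially small;
- there are rejection regions $F_n$ that occur finitely often a.s. $[P_0]$, with $\sup_{\theta\in A_n}P_\theta(F_n^c)$ exponentially small.

This is the argument of Schwartz (1965), based on $E_0\{R_n(\theta)1_{F_n^c}\}\le P_\theta(F_n^c)$.

### 4.1 Proof of Theorem 1

#### 4.1.1 Prior positivity

**Lemma 1** *Under E.1, if $\Pi_\eta\in\mathcal P(1)$ and $(A_n)$ is negligible, then $\Pi_n(A_n)\to0$ exponentially.*

*Proof* Given $\gamma$, take $r$ from E.1 and put $W=\{K_r(f)<\gamma\}$. If $\|g\|_\infty<r$, then $R_n\ge\prod_i f^{(r)}(e_i)/f_0(e_i)$. Jensen's inequality gives

$$\log\int_W\prod_i\frac{f^{(r)}(e_i)}{f_0(e_i)}\,d\Pi_f\ge\log\Pi_f(W)-\sum_i\int\log\frac{f_0(e_i)}{f^{(r)}(e_i)}\,\Pi_f(df\mid W).\tag{2}$$

The summands are i.i.d. with mean less than $\gamma$. They are integrable because $\int f_0\log^-(f_0/f^{(r)})\le1$. By the strong law, $\int R_n\,d\Pi\ge e^{-2\gamma n}$ eventually, almost surely. Since $\gamma$ is arbitrary, the lemma follows. □

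#### 4.1.2 Existence of uniformly consistent tests

**Lemma 2** *Under E.2, if $\nu_k\in\mathcal S$ and $G_k*\nu_k\to\nu_0$, then a subsequence of $(G_k,\nu_k)$ converges to a point of $\mathcal D$. In particular, $\mathcal D$ is compact. Every $(G,\nu)\in\mathcal D$ other than $(\delta_0,\nu_0)$ has $G$ nondegenerate and $\nu\ne\nu_0$.*

*Proof* We use the classical shift compactness argument. Let $u\sim G_k$ and $e\sim\nu_k$ be independent, and let $a_k$ be a median of $G_k$. Then

$$\Pr(|e+a_k|>t)\le2\Pr(|e+u|>t).$$

Thus $\nu_k*\delta_{a_k}$ is tight, so $(a_k)$ is bounded and $(\nu_k)$ is tight. Since $u=(u+e)-e$, the sequence $(G_k)$ is tight too. Any limit point belongs to $\mathcal D$.

If $(G,\nu)\in\mathcal D$ and $G$ is degenerate, then $\nu$ is a translate of $\nu_0$, so $\nu=\nu_0$. If $\nu=\nu_0$, the characteristic function of $G$ equals $1$ near zero, so $G=\delta_0$. □

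**Lemma 3** *Under E.2, for any prior $\Pi_\eta$ and any open $U\supset\mathcal D$, the sets $\{(G_{n,\eta},\nu_f)\notin U\}$ are negligible.*

*Proof* By Lemma 2, the laws $G*\nu$ with $\nu\in\mathcal S$ and $(G,\nu)\notin U$ avoid a weak neighborhood of $\nu_0$. Hence there are continuous functions $h_1,\dots,h_m:\mathbb R\to[0,1]$ and $\kappa>0$ such that all these pairs satisfy

$$\max_j\Big|\int h_j\,d(G*\nu)-\int h_j\,d\nu_0\Big|\ge2\kappa.$$

Reject when $\max_j|n^{-1}\sum_ih_j(Z_i)-\int h_j\,d\nu_0|>\kappa$. Under $P_\theta$ the $Z_i$ are independent, and the average of their laws is $G_{n,\eta}*\nu_f$. Hoeffding's inequality bounds both error probabilities by $2me^{-2n\kappa^2}$. Finally, $\nu_f\in\mathcal S$ with prior probability one. □

Theorem 1 follows from Lemmas 1 and 3.

### 4.2 Proof of Theorem 2

#### 4.2.1 Sufficiency

Under (i), Lemma 2 gives $\mathcal D=\{(\delta_0,\nu_0)\}$. Apply Theorem 1 with

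$$U_0=\Big\{(G,\nu):\int1\wedge|u|\,dG(u)+\rho(\nu,\nu_0)<\epsilon\Big\}.$$

Under (ii), the sets $\{V(\eta)>\delta n\}$ have exponentially small prior probability for every $\delta>0$. The conclusion then follows from Lemma 1 and the next lemma.

**Lemma 4** *Assume E.2. For every $\epsilon>0$ there is $\delta>0$ such that, for any prior $\Pi_\eta$, the sets*

$$\{d_n(\eta,\eta_0)+\rho(\nu_f,\nu_0)\ge\epsilon,\ V(\eta)\le\delta n\}$$

*are negligible.*

*Proof* Let $\psi=\tanh$ and $m_0=\int\psi\,d\nu_0$. The functional

$$\Psi(G,\nu)=\iint\psi(u)\{\psi(u+y)-m_0\}\,dG(u)\,d\nu(y)$$

is weakly continuous. On $\mathcal D$ it is the covariance, under $G$, of the strictly increasing functions $\psi(u)$ and $\int\psi(u+y)\,d\nu(y)$. By Lemma 2 it is positive on the compact set $\mathcal D\setminus U_0$, so it exceeds some $4\kappa>0$ there. Apply Lemma 3 to $U_0\cup\{\Psi>4\kappa\}$. It remains to test against those $\theta$ with $\Psi(G_{n,\eta},\nu_f)>4\kappa$ and $V(\eta)\le\delta n$.

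Order the observations by their covariates. Split them into consecutive blocks $I$ of size $b=\lceil4/\kappa^2\rceil$, the last one possibly shorter. Put

$$\zeta_i=\psi(Z_i)-m_0,\qquad \Lambda_n=\frac1n\sum_I\Big|\sum_{i\in I}\zeta_i\Big|,$$

and reject when $\Lambda_n>2\kappa$.

(1) Type I error. Given the covariates, the $\zeta_i$ are i.i.d. with mean zero and variance at most one. The conditional mean of $\Lambda_n$ is therefore at most $2/\sqrt b\le\kappa$ for $n\ge b$. Changing one $Z_i$ changes $\Lambda_n$ by at most $2/n$. The bounded differences inequality gives $P_0(\Lambda_n>2\kappa)\le e^{-n\kappa^2/2}$.

(2) Type II error. Take $\delta=\kappa/(4b)$, so that $V(g)\le2\delta n$ for large $n$. Replacing $\psi(g(X_i))$ by its value at the first point of the block gives

$$\frac1n\sum_i\psi(g(X_i))\zeta_i\le\Lambda_n+\frac{2bV(g)}n\le\Lambda_n+\kappa.$$

Under $P_\theta$ the left side is an average of independent variables in $[-2,2]$, with mean $\Psi(G_{n,\eta},\nu_f)>4\kappa$. Hoeffding's inequality gives $P_\theta(\Lambda_n\le2\kappa)\le e^{-n\kappa^2/8}$. □

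#### 4.2.2 Construction of inconsistent priors

In this subsection the design is fixed and satisfies D.1, or is random with $Q$ atomless. Under D.1, every nonnegative function $u$ of bounded variation satisfies

$$\int_0^1u\,dx\le\frac{2C_D}n\sum_iu(X_i)+\frac{C_DV(u)}n.\tag{3}$$

To see this, compare $u$ on each of the $n+1$ intervals with its value at an adjacent design point.

For a measure $\Gamma$ on regression functions, put $M_n(\Gamma)=\iint R_n\,d\Gamma\,d\Pi_f$. Suppose that $\Gamma$ is a probability carried by a set of the form

$$\Big\{\eta\in C^1[0,1]:V(\eta)\le v,\ \int1\wedge|\eta-\eta_0|\,d\mu\ge s\Big\},\qquad v<\infty,\ s>0.\tag{4}$$

For large $n$, $d_n(\eta,\eta_0)$ is bounded away from zero on (4); in the fixed case this follows from (3). Lemma 4 then gives a constant $c>0$ such that

$$M_n(\Gamma)\le e^{-cn}\quad\text{eventually, a.s.}\tag{5}$$

**Definition 1** A sequence of sets $B_n$ of regression functions is *reachable* if the following holds for every $\gamma\in(0,1)$. For infinitely many $n$ there are $v$, $s$ and a probability $\Gamma$, carried by the intersection of $B_n$ with (4), such that

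$$T(v)\ge e^{-\gamma n},\qquad P_0\{M_n(\Gamma)>e^{-\gamma n}\}>1-\gamma.\tag{6}$$

**Lemma 5** *If $(B_n^k)_n$ is reachable for each $k$, there are $\Pi_\eta\in\mathcal P(T)$ and $n_k\uparrow\infty$ with $\Pi_{n_k}(\eta\in B^k_{n_k})\to1$ a.s. The prior is carried by $C^1[0,1]$ and has full support.*

*Proof* Enumerate the nonzero polynomials with rational coefficients as $p_1=1,p_2,\dots$, and let $\Delta_k$ be the point mass at $\eta_0+p_k$. Each $\Delta_k$ satisfies (5), since $\mu$ is atomless.

Put $n_0=0$, and suppose that $n_j$ and $\Gamma_j$ have been chosen for $j<k$. By (5) there is $c_k\in(0,2^{-k-2})$ such that, for every large $n$, with probability at least $1-2^{-k}$,

$$M_n(\Gamma_j)\le e^{-4c_kn}\quad(j<k),\qquad M_n(\Delta_j)\le e^{-4c_kn}\quad(j\le k).\tag{7}$$

Let $a_k=2^{-k-1}e^{-n_{k-1}}$. Apply Definition 1 to $(B_n^k)$ with $\gamma=c_k$ to obtain $n_k$, $v_k$ and $\Gamma_k$. Take $n_k$ large enough that the bound on (7) applies and $e^{-c_kn_k}\le a_k$. Set

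$$w_k=e^{-2c_kn_k}\le a_kT(v_k),\qquad u_k=a_kT(V(\eta_0+p_k)).$$

These weights sum to at most one. Define

$$\Pi_\eta=\sum_k(w_k\Gamma_k+u_k\Delta_k)+u_0\Delta_1,$$

where $u_0$ is the remaining mass. The atoms are dense in $C[0,1]$. For $t\ge V(\eta_0+1)$, monotonicity of $T$ gives $\Pi_\eta(V>t)\le2\sum_ka_kT(t)\le T(t)$. Hence $\Pi_\eta\in\mathcal P(T)$.

Consider $M_{n_k}(\Pi_\eta)$. Outside an event of probability at most $3\cdot2^{-k}$, three bounds hold:

- The term $w_k\Gamma_k$ contributes at least $e^{-3c_kn_k}$, by (6).
- The terms with index above $k$ have total weight at most $2^{-k}e^{-n_k}$. By Markov's inequality they contribute at most $e^{-n_k}\le e^{-4c_kn_k}$.
- The remaining terms contribute at most $e^{-4c_kn_k}$, by (7).

Then $\Pi_{n_k}(\eta\notin B_{n_k}^k)\le2e^{-c_kn_k}\le2^{-k}$. The Borel–Cantelli lemma finishes the proof. □

The next lemma allows us to work with step functions.

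**Lemma 6** *Let $B_n$ have the form $\{\rho(G_{n,\eta},G)<\epsilon\}$ or $\{\int|\eta-\eta_0|\,d\mu>\epsilon\}$. In Definition 1 it suffices to verify (6) for a measure $\Gamma$ of mass at most one on functions $\eta_0+g\in B_n$, where $g$ is a step function that is not $\mu$-a.e. zero, has no jump at a fixed design point, and satisfies $V(\eta_0)+V(g)\le v$.*

*Proof* Extend $g$ by constants outside $[0,1]$. Let $g_j$ be its convolution with a smooth density supported in $[-1/j,1/j]$. Then $V(g_j)\le V(g)$, and $g_j(x)=g(x)$ for large $j$ at every continuity point $x$. For each $g$ and all large $j$, it follows that $\eta_0+g_j$ belongs to $B_n$ and to (4) with $s=1/j$. Almost surely it also has the same likelihood as $\eta_0+g$ for large $j$.

Let $\Gamma^{(j)}$ be the image of $\Gamma$ under this smoothing, restricted to the intersection of the two sets and normalized. Normalization can only increase $M_n$. Fatou's lemma gives $\liminf_jM_n(\Gamma^{(j)})\ge M_n(\Gamma)$ a.s., so (6) holds for $\Gamma^{(j)}$ when $j$ is large. □

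#### 4.2.3 Necessity

We first turn a factorization in the weak support into a Kullback–Leibler approximation.

**Lemma 7** *Assume $\int f_0(y)\{\log^+f_0(y)+\log(1+|y|)\}\,dy<\infty$. Let $G*\nu=\nu_0$ and $\epsilon,\gamma\in(0,1)$. There are a law $H$ with density $h$ and an open neighborhood $W$ of $\nu$ such that $\rho(H,G)<\epsilon$ and*

$$\int f_0\log\frac{f_0}{h*\nu'}<\gamma\qquad\text{for all }\nu'\in W.$$

*If $\int|y|f_0(y)\,dy<\infty$, we can also have $\int e^{|u|/2}\,dH(u)<\infty$.*

*Proof* Let $q$ be the standard Laplace density if $f_0$ has a first moment, and the Cauchy density otherwise. Choose $A$ with $\nu(-A,A)>1/2$. On the open set $W_0=\{\nu':\nu'(-A,A)>1/2\}$ we have $q*\nu'\ge c_0q$ for some $c_0>0$. Fix $\delta\in(0,\epsilon/2)$ with $-\log(1-\delta)<\gamma$. For a density $p$, put

$$\mathcal K(p)=\int f_0\log^+\frac{f_0}{(1-\delta)p+\delta c_0q}.$$

The integrand is dominated by the integrable function $f_0\log^+\{f_0/(\delta c_0q)\}$. Thus $\mathcal K$ is continuous in $L^1$, and $\mathcal K(f_0)<\gamma$.

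Choose a centered normal density $\varphi$ with variance so small that $\mathcal K(\varphi*f_0)<\gamma$ and $\rho(\varphi*G,G)<\epsilon/2$. Let $G^R$ be $G$ conditioned on $[-R,R]$. As $R\to\infty$ and $\nu'\to\nu$, the densities $\varphi*G^R*\nu'$ converge pointwise to $\varphi*f_0$, hence in $L^1$ by Scheffé's lemma. So there are $R$ and a neighborhood $W\subset W_0$ of $\nu$ such that $\rho(\varphi*G^R,G)<\epsilon/2$ and $\mathcal K(\varphi*G^R*\nu')<\gamma$ on $W$. Take $h=(1-\delta)\varphi*G^R+\delta q$. □

*Proof of Theorem 2(2)* Fix $0<\epsilon<\rho(G,\delta_0)/2$. We show that $B_n=\{\rho(G_{n,\eta},G)<2\epsilon\}$ is reachable. Lemma 5, applied with $\epsilon=\epsilon_k\downarrow0$, then proves the assertion. Let $0<\gamma<\epsilon^2/16$, and take $H$ and $W$ from Lemma 7. Since $\nu\in\mathcal S$, we have $\Pi_f(\nu_f\in W)>0$.

(1) The partition. For a fixed design, cut $[0,1]$ midway between consecutive design points. For a random design, cut it at the $j/n$-quantiles of $Q$ and at the points of an independent Poisson process with intensity $LnQ$, where $L=4/\gamma^4$. In both cases every interval has $Q_n$-mass at most $1/n$.

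Let $\pi_n$ be the conditional probability, given the covariates, that they lie in distinct intervals. In the fixed case $\pi_n=1$. In the random case, let $\lambda_1,\dots,\lambda_{n-1}$ be the $Q$-masses of the gaps between consecutive covariates. Then

$$-\log\pi_n\le-\sum_i\log(1-e^{-Ln\lambda_i})\le\sum_i(Ln\lambda_i)^{-1/2},$$

because $-\log(1-e^{-t})\le\log(1+1/t)\le t^{-1/2}$. Each $\lambda_i$ has the Beta$(1,n)$ law, so $n\lambda_i$ has density at most one and $E(n\lambda_i)^{-1/2}\le2$. Thus $E_0(-\log\pi_n)\le\gamma^2n$, and $\pi_n\ge e^{-\gamma n}$ with probability at least $1-\gamma$.

(2) The marginal likelihood. Let $g$ take independent values $\omega_j\sim H$ on the intervals, and let $\Gamma^*$ be the law of $\eta_0+g$. When the covariates are separated, the values $g(X_i)$ are i.i.d. from $H$. Therefore

$$M_n(\Gamma^*)\ge\pi_n\int_{\{\nu_f\in W\}}\prod_i\frac{(h*f)(e_i)}{f_0(e_i)}\,d\Pi_f.$$

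Apply (2) with $h*f$ in place of $f^{(r)}$. For large $n$ we obtain $M_n(\Gamma^*)\ge e^{-3\gamma n}$ with probability at least $1-2\gamma$.

(3) Removing atypical functions. Given the cuts, $G_{n,\eta}$ is a weighted empirical measure of the $\omega_j$, with weights at most $1/n$. Hoeffding's inequality at the $j\epsilon/2$-quantiles of $H$ gives

$$\Gamma^*\{\rho(G_{n,\eta},H)>\epsilon\}\le(4/\epsilon)e^{-n\epsilon^2/2}.$$

Choose $v<\infty$ with $\Gamma^*\{V(\eta_0)+V(g)>v\}\le e^{-n}$. Let $\Gamma$ be $\Gamma^*$ with these two exceptional sets removed. By Markov's inequality, their contribution to $M_n(\Gamma^*)$ is at most $e^{-n\epsilon^2/4}\le e^{-4\gamma n}$ with probability tending to one. Hence, for large $n$,

$$P_0\{M_n(\Gamma)>e^{-4\gamma n}\}>1-4\gamma.$$

The remaining functions lie in $B_n$. They have $G_{n,\eta}\ne\delta_0$, so $g$ is not $\mu$-a.e. zero.

(4) The tail bound. If $T\equiv1$, there is nothing to check. Otherwise $f_0$ has a first moment, and we may assume $m=\int e^{|u|/2}dH<\infty$. The number of intervals is at most $n$ plus a Poisson$(Ln)$ variable, and $V(g)\le2\sum_j|\omega_j|$. Hence

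$$\int e^{V(g)/4}\,d\Gamma^*\le m^ne^{Ln(m-1)},$$

and we may take $v=Cn$ with $C$ independent of $n$. Since (ii) fails and $T$ is nonincreasing, $T(Cn)\ge e^{-\gamma n}$ for infinitely many $n$.

This proves (6) with $4\gamma$ in place of $\gamma$, and Lemma 6 gives reachability. □

*Proof of Corollary 1* The first two assertions follow from Sect. 2.2 and Theorem 1. For the last, take $(G,\nu)\in\mathcal D$ with $\nu$ the law of $s\xi$. No other point of $\mathcal D$ has first coordinate $G$. Indeed, two such scales $s_1<s_2$ would give $\hat\phi(t)=\hat\phi(s_1t/s_2)$ near zero, where $\hat\phi$ is the characteristic function. Iteration would give $\hat\phi=1$ near zero, which is impossible. Theorem 2(2), Theorem 1 and the compactness of $\mathcal D$ now show that the posterior of $\sigma$ converges to $s$ along $(n_k)$. □

### 4.3 Proof of Theorem 3

In both parts the errors are integrable. The strong law gives, almost surely,

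$$\limsup_n\max_{|J|\le\tau n}\frac1n\sum_{i\in J}|e_i|\le\inf_{A>0}\big\{A\tau+E_0|e_1|1_{\{|e_1|>A\}}\big\},\tag{8}$$

where $J\subset\{1,\dots,n\}$. The right side tends to zero with $\tau$.

#### 4.3.1 Sufficiency

**Lemma 8** *Assume (iii) and let the design be any fixed design. For $\epsilon\in(0,1)$ there is $\tau>0$ such that the sets*

$$\Big\{\sigma\le2\sigma_0,\ d_n(\eta,\eta_0)\le\tau\epsilon,\ \frac1n\sum_i|g(X_i)|>4\epsilon\Big\}$$

*are negligible.*

*Proof* Reject if $\sum_{i\in J}|Z_i|>2\epsilon n$ for some $J$ with $|J|\le\tau n$. For small $\tau$, this happens finitely often under $P_0$, by (8).

For an alternative in the stated set, let $J=\{i:|g(X_i)|>\epsilon\}$. Then $|J|\le\tau n$ and $\sum_J|g(X_i)|>3\epsilon n$. Under this alternative $Z_i=g(X_i)+\sigma\xi_i$, with the $\xi_i$ i.i.d. from $\phi$. Acceptance forces $\sum_J|\xi_i|>\epsilon n/(2\sigma_0)$, which has probability at most

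$$e^{-a\epsilon n/(2\sigma_0)}\big(Ee^{a|\xi|}\big)^{\tau n}.$$

This is exponentially small if $\tau$ is small. □

*Proof of Theorem 3(1)* Condition (iv) implies (ii). Theorem 2(1) and Lemmas 1 and 8 show that, for every fixed design and every $\epsilon>0$,

$$\Pi_n\Big\{\frac1n\sum_i|g(X_i)|+\Big|\frac\sigma{\sigma_0}-1\Big|\ge\epsilon\Big\}\to0\quad\text{exponentially}.\tag{9}$$

By conditioning on the covariates, (9) holds for random designs as well.

Under D.1, the sets $\{V(g)>\epsilon n\}$ have exponentially small prior probability. Apply (3) to $|g|$ and use (9).

For a random design, write $X_i=F^{-1}(U_i)$, where $F^{-1}$ is the quantile function of $Q$ and the $U_i$ are i.i.d. uniform. Split $(0,1)$ into $m_n=\lfloor n/(24\log n)\rfloor$ equal intervals. By Chernoff's bound, the probability that some interval contains fewer than $n/(2m_n)$ of the $U_i$ is at most $m_ne^{-n/(8m_n)}\le n^{-2}$. The function $|g|\circ F^{-1}$ has variation at most $V(g)$. Bound it on each interval by its infimum plus its oscillation. Almost surely, for all large $n$ and all $g$, this gives

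$$\int|g|\,dQ\le\frac2n\sum_i|g(X_i)|+\frac{V(g)}{m_n}.$$

By (iv), the sets $\{V(g)>\epsilon m_n\}$ have exponentially small prior probability. The result again follows from (9). □

#### 4.3.2 Necessity

*Proof of Theorem 3(2)* By Lemma 5 it is enough to show that the constant sequence $B=\{\int|g|\,d\mu>\sigma_0/2\}$ is reachable. Fix a small $\gamma>0$. For infinitely many $n$ we shall find at most $n$ step functions as in Lemma 6, with $T(v)\ge e^{-\gamma n}$, such that with probability exceeding $1-\gamma$ one of them satisfies

$$R_n(\eta_0+g,\sigma_0)\ge e^{-\gamma n},\qquad\sum_i|g(X_i)|\le2\sigma_0n.\tag{10}$$

To see that this suffices, let $c$ be the Lipschitz constant of $\log\phi$. Then

$$\Big|\log\frac{R_n(\eta,\sigma)}{R_n(\eta,\sigma_0)}\Big|\le n\Big|\log\frac\sigma{\sigma_0}\Big|+c\Big|\frac1\sigma-\frac1{\sigma_0}\Big|\sum_i\big(|e_i|+|g(X_i)|\big).$$

By (10) and the law of large numbers, this is at most $\gamma n$ on a fixed neighborhood of $\sigma_0$, outside an event of vanishing probability. That neighborhood has positive prior mass. So for large $n$ the uniform distribution on the family satisfies (6) with $3\gamma$ in place of $\gamma$.

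(a) Condition (iii) fails. There are arbitrarily large $|t|$ with $\log\phi(t)\ge-\gamma|t|/8$. Fix such a $t$ and let $m=\lfloor|t|\rfloor$. Choose disjoint intervals $I_1,\dots,I_m$ with $\mu(I_j)>1/(2m)$, whose endpoints avoid the fixed design points. Put $g_j=-\sigma_0t\,1_{I_j}$. We may take $v=V(\eta_0)+2\sigma_0|t|$, so $T(v)\ge e^{-\gamma n}$ for all large $n$.

Some $I_j$ contains at most $n/m$ covariates, and the second bound in (10) holds for this $g_j$. If $J$ is the set of their indices, then

$$\log R_n(\eta_0+g_j,\sigma_0)\ge-\frac nm\Big(\frac{\gamma|t|}8+|\log\phi(0)|\Big)-\frac{2c}{\sigma_0}\sum_{i\in J}|e_i|.$$

If $|t|$ was chosen large enough, (8) shows that this eventually exceeds $-\gamma n$, almost surely.

(b) Condition (iv) fails and the design is fixed. Take the single function $g=\sigma_01_A$, where $A$ is the set of points at distance more than $1/(8n)$ from the design. Then $\int g\,dx\ge3\sigma_0/4$ and $V(g)\le2\sigma_0n$. Since $g$ vanishes on the design, (10) holds. We may take $v=Cn$, and $T(Cn)\ge e^{-\gamma n}$ infinitely often.

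(c) Condition (iv) fails and the design is random. Let $t\to\infty$ along a sequence on which $-\log T(t)=o(t\log t)$. Put $m=\lfloor t/(3\sigma_0)\rfloor$ and $n=\lfloor(m\log m)/2\rfloor$. Partition $[0,1]$ into intervals $I_j$ of $Q$-mass $1/m$, and let $g_j=\sigma_0m\,1_{I_j}$. Then $\int g_j\,dQ=\sigma_0$. For large $t$ we may take $v=t$, and $T(v)=e^{-o(n)}$.

The number of intervals containing no covariate has mean $m(1-1/m)^n\to\infty$. Its variance is at most its mean, because the corresponding indicators are negatively correlated. So with probability tending to one some $I_j$ is empty, and then $g_j$ satisfies (10). □

## 5 Supplementary results

### 5.1 Multi-dimensional covariates

Theorem 1, and Theorem 2(1) under (i), use no property of the covariate space and hold unchanged on $[0,1]^d$. Condition (ii) has the following analogue. Let $[\eta]_\alpha$ be the Hölder constant of order $\alpha\in(0,1]$.

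**Proposition 1** *Assume E.1 and E.2, and let the design in $[0,1]^d$ be arbitrary. Suppose that $\eta_0$ is in the support of $\Pi_\eta$, that $[\eta_0]_\alpha<\infty$, and that $\int\exp(a[\eta]_\alpha^{d/\alpha})\,d\Pi_\eta<\infty$ for some $a>0$. Then the conclusion of Theorem 2(1) holds.*

*Proof* Lemma 4 uses $V(g)$ only to bound the variation of $g$ along an ordering determined by the covariates. Divide the cube into $m^d$ equal cells, with $m=\lceil n^{1/d}\rceil$, and visit them along a path through adjacent cells. In the resulting order, the distances between consecutive covariates sum to at most $(n\sqrt d+m^d)/m\le Cn^{1-1/d}$. By concavity, the variation of $g$ along this order is at most $C^\alpha[g]_\alpha n^{1-\alpha/d}$. For every $\delta>0$, this exceeds $\delta n$ with exponentially small prior probability. □

### 5.2 The exponent in the sieve condition

For fixed designs, the threshold is unchanged if $V(\eta)$ is replaced by $\|\eta\|_*=\|\eta\|_\infty+\|\eta'\|_\infty$. Sufficiency is immediate from $V(\eta)\le\|\eta\|_*$.

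For necessity, Definition 1 and the proof of Lemma 5 apply verbatim with $\|\cdot\|_*$ in place of $V$. In case (b) above, convolve $\sigma_01_A$ with a fixed smooth kernel rescaled to $[-1/(16n),1/(16n)]$. The result is nonnegative, vanishes on the design, equals $\sigma_0$ on a set of measure at least $5/8$, and has $\|g\|_*\le Cn$. Hence every $T$ violating (ii) admits an $L^1$-inconsistent prior with $\Pi_\eta(\|\eta\|_*>t)\le T(t)$ for large $t$.

Consequently, with (1) imposed for large $n$, Choi's Theorem 1 remains true with $n^\alpha$ in place of $n^{3/4}$ if and only if $\alpha\le1$.

Theorem 10 of Chatterjee and Bhattacharya (2018) asserts concentration on Kullback–Leibler neighborhoods under a condition that permits $T(t)=\exp\{-(\log t)^4\}$ for large $t$. For Laplace errors and an equally spaced design, the Kullback–Leibler rate is bounded away from zero on the set $B$ of Sect. 4.3.2. Our construction therefore shows that this tail condition does not suffice.

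### 5.3 Examples

For normal and Cauchy errors, stability gives $D(\phi)=[0,1]$. The same holds for Laplace errors, because

$$\frac{\hat\phi(t)}{\hat\phi(ct)}=c^2+\frac{1-c^2}{1+t^2}$$

is a characteristic function for $c\in[0,1]$. For these three laws, (i) holds exactly when $\Pi_\sigma(\sigma<\sigma_0)=0$. If $\Pi_\sigma$ has full support, prior positivity allows the posterior of $\sigma$ to converge along a subsequence to any prescribed value in $[0,\sigma_0)$.

Now take the contaminated normal law $(1-p)N(0,1)+pN(0,\tau^2)$, with $0<p<1/2$ and $\tau>1$. Its moment generating function $m(z)$ is entire and has complex zeros. All of them satisfy

$$\operatorname{Re}z^2=\frac2{\tau^2-1}\log\frac{1-p}p>0.$$

Suppose that $\xi$ has the law of $c\xi+u$, with $u$ independent of $\xi$ and $c>0$. Then $u$ has all exponential moments, and $m(z)=m(cz)Ee^{zu}$ on $\mathbb C$. So $z/c$ is a zero whenever $z$ is, which forces $c=1$. Thus $D(\phi)=\{0,1\}$.

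With any such contamination, however small, and a prior that keeps $\sigma$ away from zero, prior positivity alone gives consistency for $(\eta,\sigma)$ in the sense of Theorem 2. For exactly normal errors this is false. The lower bound on $\sigma$ cannot be omitted, since $0\in D(\phi)$ for every $\phi$.

## 6 Conclusions

For consistency in measure, a sieve serves only to keep the regression function from absorbing a convolution factor of the noise. It can be dropped when the error prior supports no proper factor. Otherwise the exact requirement on the tail of the total variation is exponential decay. Passing to $L^1$ in the scale model requires an exponential moment of the errors and a tail bound in all cases, with an extra logarithmic factor for random covariates.

Our inconsistent priors are built for a given truth and design, and they fail along a subsequence. Which commonly used heavy-tailed priors fail in this way remains open, as does the corresponding characterization for misspecified errors.
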